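\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Oscillating Gaussian processes by regression]{An elementary proof of
the limit theorems for oscillating Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the result of Ilmonen, Torres and
Viitasaari that the moment estimators of an oscillating Gaussian process are
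consistent in $L^p$ and asymptotically normal. One inequality covers
short-range, borderline and long-range dependence. It comes from the
independence of Gaussian regression residuals from their regressors, and it
needs no Hermite expansion, no Malliavin calculus and no other central limit
theorem.
\end{abstract}

\maketitle

\section{Introduction}
Stochastic differential equations whose diffusion coefficient takes one value
on each half-line describe systems in which the size of the noise depends on
the region. Garz\'on, Le\'on and Torres \cite{GLT} solved such an equation
driven by a fractional Brownian motion, and Lejay and Pigato \cite{LP}
estimated the two values in the Brownian case. These works led Ilmonen, Torres
and Viitasaari \cite{ITV} to the \emph{oscillating Gaussian process}
\begin{equation}\label{eq:X}
X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0},
\end{equation}
where $Y$ is a stationary Gaussian process. Their main result is that the moment
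estimators of $\alpha_+$ and $\alpha_-$ converge in every $L^p$, and are
asymptotically normal under three types of decay of the covariance of $Y$.

In \cite{ITV}, consistency is obtained from a series formula for Gaussian
moments over a quadrant. For an integrable covariance, asymptotic normality is
quoted from the continuous-time Breuer--Major theorem. The standard proofs of
that theorem go through the diagram formula \cite{BM} or through the fourth
moment theorem on Wiener chaos, see \cite[Chapter 7]{NP} and \cite{CNN}. The
other two cases are handled separately, by a reduction to the first term of a
Hermite expansion in the manner of Taqqu \cite{Taqqu}.

Several other methods are available for integrable covariances. Cuzick
\cite{Cuzick} approximated a Gaussian process by $m$-dependent ones, and one can
also combine a covariance inequality with the blocking argument of Newman
\cite{Newman}, see \cite{Kampf} for a result on integrals. Both methods reduce
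the problem to another central limit theorem. In discrete time, Nourdin, Peccati
and Yang \cite{NPY} gave a short argument based on Malliavin calculus and
Gebelein's inequality. The work closest to ours is that of Dembo and Rinott
\cite{DR}, who used Gaussian conditional distributions to build a size bias
coupling for Stein's method. Their result, as stated in \cite[Theorem 4.1]{GR},
concerns finite sums with correlations below $1/3$ in absolute value. In both
\cite{NPY} and \cite{DR} one has to bound the variance of a double sum, which
involves four values of the process at a time.

Our proof needs neither a reduction nor such a variance bound. We subtract from
$Y$ its linear regression on one or two of its values. A time average then
becomes exactly independent of these values, and a Lipschitz estimate shows that
it has hardly changed. This gives an approximate differential equation for its
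characteristic function, in all three cases at once. Working with this equation
is Tikhomirov's version \cite{Tikhomirov} of Stein's method. Removing first one
summand and then a pair is the decomposition of Barbour, Karo\'nski and
Ruci\'nski \cite{BKR}, see also \cite{CR}. Couplings by Gaussian regression
appear in \cite{DR} and, for Poisson approximation, in \cite{HJ}. Our
contribution is to combine these ideas into a direct proof of the whole result.

Section \ref{sec:ogp} introduces the model and contains two short lemmas on
regression. In Section \ref{sec:calibration} we state and prove Theorems
3.1--3.3 of \cite{ITV}, with explicit limiting covariances, and deduce their
versions for discrete observations. Two misprints in the original statements are
corrected in Remark \ref{rem:misprints}. Section \ref{sec:discussion} comments
on the scope of the method.

\section{Oscillating Gaussian processes and regression}\label{sec:ogp}
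Let $Y=(Y_t)_{t\ge0}$ be a centered stationary Gaussian process with covariance
function $r$, regarded as an even function on $\R$, and let $r(0)=1$. We take
$Y$ jointly measurable, so that its time integrals are defined. The letter $N$
denotes a standard normal variable, and $\|\cdot\|_p$ is the norm of
$L^p(\Omega)$.

\begin{definition}
Let $\alpha_+,\alpha_->0$ and $g(x)=\alpha_+x\1_{x>0}+\alpha_-x\1_{x<0}$. The
oscillating Gaussian process driven by $Y$ is $X_t=g(Y_t)$.
\end{definition}

The values of $\E(N^j\1_{N>0})$ for $j=1,2,3$ are $1/\sqrt{2\pi}$, $1/2$ and
$\sqrt{2/\pi}$. Hence
\begin{equation}\label{eq:mu}
\mu_1:=\E X_t=\frac{\alpha_+-\alpha_-}{\sqrt{2\pi}},\qquad
\mu_2:=\E X_t^2=\frac{\alpha_+^2+\alpha_-^2}{2},
\end{equation}
and the function $G(x)=(g(x)-\mu_1,\,g(x)^2-\mu_2)^\top$ satisfies
\begin{equation}\label{eq:b}
b:=\E[NG(N)]=\Big(\frac{\alpha_++\alpha_-}{2},\
\sqrt{\frac2\pi}\,(\alpha_+^2-\alpha_-^2)\Big)^\top .
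\end{equation}

Fix $y\in\R^2$ and put $f=y^\top G$. From now on, $c$ is a constant that depends
only on $y,\alpha_+,\alpha_-$ and may change from line to line. Since $g$ is
Lipschitz,
\begin{equation}\label{eq:f}
\E f(N)=0,\qquad |f(x)-f(z)|\le c\,(1+|x|+|z|)\,|x-z|.
\end{equation}
Consequently, if $U$ and $V$ are centered and jointly Gaussian with variances at
most one, H\"older's inequality gives
\begin{equation}\label{eq:lip}
\|f(U)-f(V)\|_4\le c\,\|U-V\|_8\le c\,\|U-V\|_2 .
\end{equation}
For $T>0$ we write
$$
M=\frac1T\int_0^Tf(Y_u)\,du,\qquad \delta=\frac1T\int_{-T}^T|r(u)|\,du ,
$$
so that $\frac1T\int_0^T|r(u-t)|\,du\le\delta$ for all $t\in[0,T]$. For
$s,t\in[0,T]$, let
\begin{align*}
M_t&=\frac1T\int_0^Tf\big(Y_u-\E[Y_u\mid Y_t]\big)\,du,\\
M_{s,t}&=\frac1T\int_0^Tf\big(Y_u-\E[Y_u\mid Y_s,Y_t]\big)\,du .
\end{align*}
We use $M_{s,t}$ only when $|r(s-t)|<1$. The first lemma bounds the cost of
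making $M$ independent of one or two values of $Y$.

\begin{lemma}\label{lem:regression}
The variable $M_t$ is independent of $Y_t$, the variable $M_{s,t}$ is
independent of $(Y_s,Y_t)$, and
$$
\|M-M_t\|_4\le c\,\delta,\qquad
\|M-M_{s,t}\|_4\le\frac{c\,\delta}{\sqrt{1-|r(s-t)|}} .
$$
\end{lemma}
\begin{proof}
The residuals inside $f$ are centered, have variance at most one, and are
jointly Gaussian and uncorrelated with the regressors. So the whole residual
process is independent of the regressors. The same holds for the time integral,
which by Fubini's theorem lies in the closed linear span of its integrands in
$L^2(\Omega)$.

We have $\E[Y_u\mid Y_t]=r(u-t)Y_t$. The covariance matrix $R$ of $(Y_s,Y_t)$
has smallest eigenvalue $1-|r(s-t)|$. Thus, with $w=(r(u-s),r(u-t))^\top$,
$$
\big\|\E[Y_u\mid Y_s,Y_t]\big\|_2=\sqrt{w^\top R^{-1}w}
\le\frac{|r(u-s)|+|r(u-t)|}{\sqrt{1-|r(s-t)|}} .
$$
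Both bounds now follow from \eqref{eq:lip} and Minkowski's inequality.
\end{proof}

Next we put
$$
W_{s,t}=f(Y_t)\big[f(Y_s)-f\big(Y_s-r(s-t)Y_t\big)\big].
$$
This is a function of $(Y_s,Y_t)$ alone, and by definition
\begin{equation}\label{eq:W}
f(Y_t)(M-M_t)=\frac1T\int_0^TW_{s,t}\,ds .
\end{equation}

\begin{lemma}\label{lem:covariance}
We have $\|W_{s,t}\|_2\le c\,|r(s-t)|$ and $\E W_{s,t}=\E[f(Y_s)f(Y_t)]$. In
particular,
\begin{equation}\label{eq:variance}
\E M^2=\frac1{T^2}\int_0^T\!\!\int_0^T\E W_{s,t}\,ds\,dt\le c\,\delta .
\end{equation}
\end{lemma}
\begin{proof}
The bound follows from H\"older's inequality and \eqref{eq:lip}. The identity
holds because $f(Y_t)$ is centered and independent of $Y_s-r(s-t)Y_t$.
\end{proof}

\section{Model calibration}\label{sec:calibration}
Write $\alpha=(\alpha_+,\alpha_-)^\top$ and $\mu=(\mu_1,\mu_2)^\top$. By
\eqref{eq:mu}, we have $4\mu_2-2\pi\mu_1^2=(\alpha_++\alpha_-)^2$. Therefore
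$\alpha=\Psi(\mu)$, where $\Psi=(\Psi_+,\Psi_-)^\top$ and
$$
\Psi_\pm(x_1,x_2)=\pm\sqrt{\frac\pi2}\,x_1+\frac12\sqrt{|4x_2-2\pi x_1^2|}.
$$
The moment estimators are
$$
\hat\mu(T)=\frac1T\int_0^T(X_u,X_u^2)^\top du,\qquad
\hat\alpha(T)=\Psi(\hat\mu(T)).
$$
In the notation of Section \ref{sec:ogp}, $M=y^\top(\hat\mu(T)-\mu)$. The next
two theorems are proved in Subsection \ref{subsec:proofs}.

\begin{theorem}\label{thm:consistency}
If $r(t)\to0$ as $t\to\infty$, then $\hat\alpha(T)\to\alpha$ in $L^p$ as
$T\to\infty$, for every $p\ge1$.
\end{theorem}

The rate of convergence $\ell(T)$ depends on the decay of $r$.

\begin{assumption}\label{ass}
One of the following holds, where $C$ is a finite constant, possibly zero, and
the limits are taken as $t\to\infty$.
\begin{enumerate}
\item $r\in L^1(\R)$. In this case $\ell(T)=\sqrt T$.
\item $t\,r(t)\to C$. In this case $\ell(T)=\sqrt{T/\log T}$.
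\item $t^{2-2H}r(t)\to C$ for some $H\in(\frac12,1)$. In this case
$\ell(T)=T^{1-H}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:moment-clt}
Under Assumption \ref{ass},
$$
\ell(T)\big(\hat\mu(T)-\mu\big)\to\mathcal N(0,\Sigma)
$$
in law as $T\to\infty$. In cases (1), (2) and (3), respectively, $\Sigma$ equals
$$
2\int_0^\infty\E\big[G(Y_0)G(Y_u)^\top\big]\,du,\qquad
2C\,bb^\top,\qquad \frac{C}{H(2H-1)}\,bb^\top ,
$$
where $b$ is given by \eqref{eq:b}.
\end{theorem}

\begin{theorem}\label{thm:clt}
Under Assumption \ref{ass},
$$
\ell(T)\big(\hat\alpha(T)-\alpha\big)\to\mathcal N(0,J\Sigma J^\top)
$$
in law as $T\to\infty$, where
$$
J=\frac1{\alpha_++\alpha_-}
\begin{pmatrix}\sqrt{2\pi}\,\alpha_-&1\\-\sqrt{2\pi}\,\alpha_+&1\end{pmatrix}.
$$
\end{theorem}
\begin{proof}
Since $4\mu_2-2\pi\mu_1^2>0$, the map $\Psi$ is differentiable at $\mu$, and its
Jacobian there is $J$. Thus $\Psi(x)-\alpha=J(x-\mu)+o(|x-\mu|)$ as $x\to\mu$.
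Take $x=\hat\mu(T)$ and apply Theorem \ref{thm:moment-clt} and Slutsky's lemma.
\end{proof}

\begin{remark}\label{rem:misprints}
These are Theorems 3.1--3.3 of \cite{ITV}, without the restriction
$\alpha_+\ne\alpha_-$ and with two necessary corrections. First,
\cite[(3.2)]{ITV} reads $\hat\alpha_-=\hat\alpha_+-\sqrt{\pi/2}\,\hat\mu_1$,
which converges to $(\alpha_++\alpha_-)/2$. Our $\hat\alpha_-$ has the factor
$\sqrt{2\pi}$ instead, in agreement with \cite[Lemma 2.3]{ITV}. Second,
condition (2) is printed there as $r(t)/t\to C$. Every covariance function
satisfies this, including $r\equiv1$, for which the conclusion fails. The
borderline case described in \cite{ITV}, with its logarithmic normalisation, is
$t\,r(t)\to C$.
\end{remark}

\subsection{Proofs of Theorems \ref{thm:consistency} and \ref{thm:moment-clt}}
\label{subsec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
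If $r(t)\to0$, then $\delta\to0$, and \eqref{eq:variance} gives
$\hat\mu(T)\to\mu$ in $L^2$. As $\Psi$ is continuous, $\hat\alpha(T)\to\alpha$
in probability. Moreover, $|\Psi(x)|\le c(1+|x|)$, and
$\|\hat\mu_j(T)\|_q\le\|X_0^j\|_q$ for $j=1,2$ and all $q\ge1$ by Minkowski's
inequality. So $\hat\alpha(T)$ is bounded in every $L^q$, and uniform
integrability gives convergence in every $L^p$.
\end{proof}

Asymptotic normality comes from the following inequality, which requires no
assumption on $r$. Let $m(\eps)$ be the Lebesgue measure of the set
$\{u\in\R:|r(u)|>1-\eps\}$.

\begin{proposition}\label{prop:main}
For all $T>0$, $\ell>0$ and $\eps\in(0,1)$,
$$
\Big|\E e^{i\ell M}-e^{-\frac12\ell^2\E M^2}\Big|
\le c\,\Big(\frac{\ell^3\delta^2}{\sqrt\eps}+\frac{\ell^2}{T}\,m(\eps)\Big).
$$
\end{proposition}
\begin{proof}
Let $v=\E M^2$ and $\phi(\lambda)=\E e^{i\lambda M}$ for $\lambda\ge0$. Then
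$$
\phi'(\lambda)=\frac iT\int_0^T\E\big[f(Y_t)e^{i\lambda M}\big]\,dt .
$$

We first remove $Y_t$. By Taylor's formula,
$$
\big|e^{i\lambda M}-e^{i\lambda M_t}-i\lambda(M-M_t)e^{i\lambda M}\big|
\le\tfrac12\lambda^2(M-M_t)^2 .
$$
By Lemma \ref{lem:regression}, $\E[f(Y_t)e^{i\lambda M_t}]=0$ and
$\E[|f(Y_t)|(M-M_t)^2]\le c\,\delta^2$. Hence
$$
\Big|\E\big[f(Y_t)e^{i\lambda M}\big]
-i\lambda\,\E\big[f(Y_t)(M-M_t)e^{i\lambda M}\big]\Big|\le c\,\lambda^2\delta^2 .
$$
Averaging over $t$ and using \eqref{eq:W}, we get
\begin{equation}\label{eq:step1}
\Big|\phi'(\lambda)+\frac{\lambda}{T^2}\int_0^T\!\!\int_0^T
\E\big[W_{s,t}e^{i\lambda M}\big]\,ds\,dt\Big|\le c\,\lambda^2\delta^2 .
\end{equation}

We now remove the pair $(Y_s,Y_t)$. Suppose that $|r(s-t)|\le1-\eps$. Since
$W_{s,t}$ is independent of $M_{s,t}$, Lemmas \ref{lem:regression} and
\ref{lem:covariance} give
\begin{align*}
\big|\E[W_{s,t}e^{i\lambda M}]-\phi(\lambda)\,\E W_{s,t}\big|
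&=\big|\E\big[(W_{s,t}-\E W_{s,t})(e^{i\lambda M}-e^{i\lambda M_{s,t}})\big]\big|\\
&\le\lambda\,\|W_{s,t}\|_2\,\|M-M_{s,t}\|_2\\
&\le c\,|r(s-t)|\,\lambda\delta/\sqrt\eps .
\end{align*}
The remaining pairs $(s,t)\in[0,T]^2$ form a set of area at most $Tm(\eps)$, and
for them the left-hand side is at most $2\|W_{s,t}\|_2\le c$. Inserting these
bounds into \eqref{eq:step1} and using the identity in \eqref{eq:variance}, we
obtain
$$
|\phi'(\lambda)+\lambda v\phi(\lambda)|
\le c\,\Big(\frac{\lambda^2\delta^2}{\sqrt\eps}+\frac\lambda T\,m(\eps)\Big).
$$
This proves the claim, because
\[
\phi(\ell)-e^{-\frac12\ell^2v}
=\int_0^\ell e^{-\frac12(\ell^2-\lambda^2)v}
\big(\phi'(\lambda)+\lambda v\phi(\lambda)\big)\,d\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment-clt}]
Let $\ell=\ell(T)$. In each of the three cases $\ell\to\infty$, $\ell^2\le T$
for large $T$, and $\ell^2\delta=O(1)$. Proposition \ref{prop:main} with
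$\eps=1/\ell$ therefore gives
$$
\E e^{i\ell M}-e^{-\frac12\ell^2\E M^2}=O\big(\ell^{-1/2}+m(1/\ell)\big).
$$
The right-hand side tends to zero. Indeed, $m(1/2)<\infty$ in each case, so
$m(1/\ell)$ converges to the measure of $\{|r|=1\}$, which is finite. If this
set contains a point $a>0$, then $Y_{u+a}=r(a)Y_u$ almost surely for each
$u\ge0$, so $|r|$ is periodic on $[0,\infty)$, and a periodic set of finite
measure is null. Otherwise the set is $\{0\}$.

Since $y\in\R^2$ is arbitrary, by L\'evy's continuity theorem it only remains to
check that $\ell^2\E M^2\to y^\top\Sigma y$. Let $k(\rho)=\E[f(N_1)f(N_2)]$,
where $(N_1,N_2)$ is a Gaussian pair with standard marginals and correlation
$\rho$. Then
\begin{equation}\label{eq:var-limit}
\ell^2\,\E M^2=\frac{2\ell^2}{T}\int_0^T\Big(1-\frac uT\Big)k(r(u))\,du ,
\end{equation}
and $|k(r(u))|\le c\,|r(u)|$ by Lemma \ref{lem:covariance}. In case (1),
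dominated convergence gives the stated limit.

In cases (2) and (3) we have $r(u)\to0$. The density $p_\rho$ of $(N_1,N_2)$
satisfies $\partial_\rho p_\rho(x,z)|_{\rho=0}=xz\,p_0(x,z)$, and
$|\partial_\rho p_\rho(x,z)|\le c\,e^{-(x^2+z^2)/4}$ for $|\rho|\le\frac12$.
Differentiation under the integral sign gives
$k'(0)=(\E[Nf(N)])^2=(y^\top b)^2$. As $k(0)=0$,
$$
k(r(u))=\big(C(y^\top b)^2+o(1)\big)\,u^{2H-2},\qquad u\to\infty,
$$
where we set $H=\frac12$ in case (2). Finally, the integral
$\int_1^T(1-u/T)u^{2H-2}\,du$ is asymptotic to $\log T$ if $H=\frac12$, and to
$T^{2H-1}/(2H(2H-1))$ if $H>\frac12$. It diverges in both cases, so bounded
ranges of $u$ do not affect the limit of \eqref{eq:var-limit}. That limit is
therefore $y^\top\Sigma y$.
\end{proof}

\subsection{Estimation from discrete observations}
Suppose that for each $n$ the process is observed at times
$0=t_0<\dots<t_n=T_n$, which may depend on $n$, with mesh $\Delta_n$ and with
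$T_n\to\infty$. Put
$$
\tilde\mu(n)=\frac1{T_n}\sum_{j=1}^n(t_j-t_{j-1})
\big(X_{t_{j-1}},X_{t_{j-1}}^2\big)^\top,\qquad
\tilde\alpha(n)=\Psi(\tilde\mu(n)),
$$
and $h_n=\sup_{0\le s\le\Delta_n}\|Y_s-Y_0\|_2$. As in
\cite[Theorems 3.6 and 3.7]{ITV}, the results carry over by comparison with the
continuous estimators.

\begin{corollary}
If $r(t)\to0$ and $h_n\to0$, then $\tilde\alpha(n)\to\alpha$ in $L^p$ for every
$p\ge1$. If Assumption \ref{ass} holds and $\ell(T_n)h_n\to0$, then
$\ell(T_n)(\tilde\alpha(n)-\alpha)\to\mathcal N(0,J\Sigma J^\top)$ in law.
\end{corollary}
\begin{proof}
By \eqref{eq:lip} and Minkowski's inequality,
$\|y^\top(\tilde\mu(n)-\hat\mu(T_n))\|_4\le c\,h_n$. Under the first hypothesis
this gives $\tilde\mu(n)\to\mu$ in $L^2$. Under the second it gives
$\ell(T_n)(\tilde\mu(n)-\mu)\to\mathcal N(0,\Sigma)$ in law. Since
$\|\tilde\mu_j(n)\|_q\le\|X_0^j\|_q$, we may pass from $\tilde\mu$ to
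$\tilde\alpha$ exactly as in the proofs of Theorems \ref{thm:consistency} and
\ref{thm:clt}.
\end{proof}

\section{Discussion}\label{sec:discussion}
Regression on one value of $Y$ gave the covariance bound and consistency, and
regression on two values gave asymptotic normality. The three types of
dependence had to be distinguished only to evaluate the limiting variance.

Proposition \ref{prop:main} uses no property of $f$ other than \eqref{eq:f}. It
therefore applies equally to the first two empirical moments of any Lipschitz
function of $Y$, such as a continuous piecewise linear function with more than
two slopes. The argument does not reach the part of the Breuer--Major theorem in
which $r$ is not integrable and the rate $\sqrt T$ results from a higher Hermite
rank. That part plays no role in the theorems above.

\end{document}
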